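# Self-Adaptive Inertial Forward-Reflected-Backward Splitting under Unbiased Noise: With a Safeguard, Vanishing Errors Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the self-adaptive double inertial forward-reflected-backward algorithm for three-operator monotone inclusions in separable Hilbert spaces. The Lipschitz operator is observed with unbiased errors whose relative sizes have a square-integrable supremum. After a small safeguard is added to the step size rule, the iterates converge weakly to a solution, almost surely, whenever the errors tend to zero. No summability is required, and neither the noise level nor the Lipschitz constant of the noisy operator is used. For bounded samples, mini-batch sizes with $N_k/\log k\to\infty$ therefore suffice, while $N_k=O(\log k)$ does not. Without the safeguard, the algorithm tolerates all such vanishing errors that are symmetric if and only if both coefficients of the two-step inertia are zero. Otherwise, symmetric errors of arbitrarily fast decay can stall it.

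**Keywords:** Splitting algorithms; Inertial method; Self-adaptive step size; Stochastic monotone inclusion; Mini-batch sampling

## 1 Introduction

Let $H$ be a separable real Hilbert space. We are concerned with the problem

$$\text{find } \bar x\in H \text{ such that } 0\in A\bar x+B\bar x+C\bar x, \tag{1}$$

where $A$ is maximal monotone, $B$ is monotone and $L_1$-Lipschitz continuous, and $C$ is cocoercive. In learning problems $B$ is usually an average over data, so one observes only $Bx^k+e^k$, with a random error $e^k$.

Malitsky and Tam [12] solved (1) with one evaluation of $B$ per iteration by the forward-reflected-backward method

$$x^{k+1}=J_{\gamma A}\big(x^k-2\gamma Bx^k+\gamma Bx^{k-1}-\gamma Cx^k\big). \tag{2}$$

For $C=0$, Hieu, Anh and Muu [6] removed the need to know $L_1$ through the rule

$$\gamma_{k+1}=\min\Big\{\frac{\mu\|x^{k+1}-x^k\|}{\|Bx^{k+1}-Bx^k\|},\ \gamma_k\Big\}. \tag{3}$$

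Li, Jolaoso, Adegoke, Shehu and Yao [11] combined (2) and (3) with the two-step inertia $\alpha(x^k-x^{k-1})+\beta(x^{k-1}-x^{k-2})$. They proved weak convergence of the resulting algorithm (IFRBA) for exact evaluations, and named stochastic versions as future work. More recent deterministic step size strategies appear in [14, 16].

For merely monotone stochastic problems, the standard convergence theorems for methods of this kind assume summable variances. With mini-batches of size $N_k$, this means

$$\sum_k 1/N_k<\infty. \tag{4}$$

See [8] for the extragradient method, [9] for its linesearch version, [4] for forward-backward-forward splitting and [15] for reflected splitting. With a constant step, summable variance cannot be dropped (Remark 3.10). One can avoid (4) by prescribing two decaying parameter sequences, as in iterative regularization [10] or, without constraints, the double step size extragradient method [7].

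This paper asks what rule (3) itself does when it is fed noisy values. Near a solution its denominator is mostly noise, so the steps may collapse to zero. Does the collapse destroy convergence, or does it supply the damping that the noise requires? We know of no earlier answer.

**Contributions.** The results hold under Assumptions 3.1–3.3, which cover the whole parameter range of [11].

- We add a safeguard to the numerator of (3). The asymptotic residual is then at most a constant times $\limsup_k\|e^k\|$, and $e^k\to0$ suffices for almost sure weak convergence (Theorem 3.7).
- Without the safeguard, vanishing symmetric errors are always tolerated exactly when $\alpha=\beta=0$. Even then, skewed errors of arbitrarily fast decay can cause failure (Theorem 3.8).
- For the safeguarded method with bounded samples, (4) can be replaced by $N_k/\log k\to\infty$. The logarithm is sharp (Theorem 3.9 and Corollary 4.1).

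**Organization.** Section 2 collects the tools. Section 3 states the algorithm and the results, and Section 4 applies them to mini-batch training. Section 5 concludes. The proofs for Section 3 are in the Appendix.

## 2 Preliminaries

For a maximal monotone operator $T$ and $\lambda>0$, write

$$J_{\lambda T}=(I+\lambda T)^{-1},\qquad T_\lambda=(I-J_{\lambda T})/\lambda,\qquad |Tx|=\operatorname{dist}(0,Tx).$$

The following facts are in [2]. The map $J_{\lambda T}$ is nonexpansive, $T_\lambda$ is $1/\lambda$-Lipschitz, and

$$T_\lambda x\in TJ_{\lambda T}x,\qquad |TJ_{\lambda T}x|\le\|T_\lambda x\|\le|Tx|. \tag{5}$$

If $T_1x^k\to0$, every weak cluster point of $\{x^k\}$ is a zero of $T$. If $C$ is $1/L_2$-cocoercive, Young's inequality gives

$$\langle Cv-Cp,\,x-p\rangle\ge-\tfrac{L_2}{4}\|x-v\|^2. \tag{6}$$

We fix a filtration $(\mathcal F_k)_{k\ge-1}$ and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

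**Lemma 2.1** (Robbins–Siegmund [18]). *Let $V_k,S_k,\tau_k$ be nonnegative and $\mathcal F_k$-measurable. Suppose that $\sum\tau_k<\infty$ almost surely (a.s.) and*
$$\mathbb E_kV_{k+1}\le(1+\tau_k)V_k+\tau_k-S_k .$$
*Then a.s. $V_k$ converges and $\sum S_k<\infty$.*

**Lemma 2.2.** *Let $\{X_k\}$ be martingale differences. For $\delta,\varepsilon>0$,*
$$\mathbb P\Big(\sup_{j\ge n}\Big|\sum_{k=n}^jX_{k+1}\Big|>\delta\Big)\le\frac{\varepsilon}{\delta^2}+\mathbb P\Big(\sum_{k\ge n}\mathbb E_kX_{k+1}^2>\varepsilon\Big).$$

This is Lenglart's inequality. It follows from Doob's inequality by stopping just before the sum of conditional variances exceeds $\varepsilon$.

**Lemma 2.3** (Opial; see [2]). *Let $Z\subset H$ be nonempty. If $\|x^k-x\|$ converges for every $x\in Z$ and all weak cluster points of $\{x^k\}$ lie in $Z$, then $\{x^k\}$ converges weakly to a point of $Z$.*

**Lemma 2.4.** *If $\phi_2,\phi_3,\dots$ are continuous self-maps of a compact interval $I$, there are $t_k\in I$ with $t_k=\phi_k(t_{k+1})$ for all $k\ge2$.*

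Indeed, finitely many of these equations can be solved backwards, and $I^{\mathbb N}$ is compact.

## 3 Main results

**Assumption 3.1.** The operator $A:H\rightrightarrows H$ is maximal monotone, $B:H\to H$ is monotone and $L_1$-Lipschitz, and $C:H\to H$ is $1/L_2$-cocoercive. The maximal monotone operator $T=A+B+C$ has a nonempty set of zeros $Z$.

**Assumption 3.2.** The parameters satisfy $\mu>0$, $\gamma_0=\gamma_1>0$, $\alpha\ge0\ge\beta$, $\theta\in[0,1)$, $\eta\ge0$ and
$$2\mu+3(\alpha+|\beta|+\eta^2)+\gamma_1L_2(1+\theta)<1 .$$

**Assumption 3.3.** For $k\ge0$, the error $e^k$ is $\mathcal F_k$-measurable and square integrable, with $\mathbb E_{k-1}e^k=0$. Moreover, $\chi=\sup_k\|e^k\|/(1+\|x^k\|)$ satisfies $\mathbb E\chi^2<\infty$.

---

**Algorithm 1** (IFRBA with noisy evaluations)

1. Choose deterministic $x^{-1},x^0,x^1\in H$ and set $k=1$. Throughout, $b^j=Bx^j+e^j$ is the observed value at $x^j$.
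2. Compute
$$\begin{aligned}
z^k&=x^k+\alpha(x^k-x^{k-1})+\beta(x^{k-1}-x^{k-2})-\gamma_{k-1}(b^k-b^{k-1}),\\
v^k&=x^k+\theta(x^k-x^{k-1}),\\
x^{k+1}&=J_{\gamma_kA}\big(z^k-\gamma_k(b^k+Cv^k)\big).
\end{aligned}$$
3. With $\ell_{k+1}=\max\{\|x^{k+1}-x^k\|,\ \eta\|x^{k+1}-z^k\|\}$, set
$$\gamma_{k+1}=\begin{cases}\gamma_k,& b^{k+1}=b^k,\\ \min\{\mu\ell_{k+1}/\|b^{k+1}-b^k\|,\ \gamma_k\},& b^{k+1}\ne b^k,\ \ell_{k+1}>0,\\ \gamma_k/2,&\text{otherwise.}\end{cases} \tag{7}$$
4. Increase $k$ by one and return to Step 2.

---

**Remark 3.4.** (a) The last line of (7) only prevents a zero step. For $\eta=0$ and $e^k\equiv0$ it is never used, and Algorithm 1 is the algorithm of [11]. The parameter conditions of [11] imply Assumption 3.2 for all small $\eta\ge0$.

(b) The safeguard $\eta>0$ needs no extra operator evaluation. Without noise it preserves the bound $\gamma_k\ge\min\{\gamma_1,\mu/L_1\}$. Muñoz García and Roldán [14] enlarge a linesearch test in a related way, in order to treat non-Lipschitz operators.

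The first lemma shows that the rule enforces square summability of the weighted noise, even if the errors do not decay.

**Lemma 3.5.** *Under Assumptions 3.1–3.3, almost surely $\|x^k-x^*\|$ converges for every $x^*\in Z$, and*
$$\sum_k\Big(\|x^{k+1}-x^k\|^2+\gamma_k^2\|b^{k+1}-b^k\|^2+\gamma_k^2\,\mathbb E_k\|e^{k+1}\|^2\Big)<\infty .$$

The second lemma shows that accuracy reached at one late iteration is essentially kept afterwards.

**Lemma 3.6.** *Under Assumptions 3.1–3.3, there are random variables $\Delta_n\to0$ a.s. such that, for all $k\ge n\ge1$, $\lambda>0$ and $p\in\operatorname{dom}T$,*
$$\|T_\lambda x^k\|\le|Tp|+\frac{\Delta_n+\|x^n-p\|}{\lambda}.$$

**Theorem 3.7.** *Let Assumptions 3.1–3.3 hold with $\eta>0$. Almost surely, for every $\lambda>0$,*
$$\limsup_{k\to\infty}\|T_\lambda x^k\|\le\Big(1+\frac{2}{\mu\eta}\Big)\limsup_{k\to\infty}\|e^k\|. \tag{8}$$
*Almost surely on the event $\{e^k\to0\}$, the sequence $\{x^k\}$ converges weakly to a point of $Z$.*

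We turn to the rule without a safeguard. Call the errors *two-sided* if there is $p_0>0$ such that
$$\mathbb P(\langle e^k,h\rangle\le0\mid\mathcal F_{k-1})\ge p_0$$
for every $k$ and every $\mathcal F_{k-1}$-measurable $h$. Conditionally symmetric errors are two-sided, with $p_0=1/2$.

**Theorem 3.8.** *Let Assumption 3.2 hold with $\eta=0$, and let $\{\varepsilon_k\}$ be any positive sequence.*

*(i) Suppose that $\alpha=\beta=0$, that Assumptions 3.1 and 3.3 hold, and that the errors are two-sided. Then a.s. on $\{e^k\to0\}$, the sequence $\{x^k\}$ converges weakly to a point of $Z$.*

*(ii) If $(\alpha,\beta)\ne(0,0)$, there are a problem satisfying Assumption 3.1, starting points, and independent symmetric errors with $\|e^k\|\le\varepsilon_k$, such that $\operatorname{dist}(x^k,Z)\ge1$ for all $k\ge1$ and all outcomes.*

*(iii) If $\alpha=\beta=0$, there are such a problem, starting points, and independent mean-zero errors with $\|e^k\|\le\varepsilon_k$, such that $\inf_{k\ge1}\operatorname{dist}(x^k,Z)\ge1$ with probability at least $1/2$.*

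The last theorem shows that the condition $e^k\to0$ cannot be dropped. For $\rho>0$, let $B_\rho$ be the projection of $\mathbb R$ onto $[-\rho,\rho]$. It is monotone and 1-Lipschitz, and its only zero is $0$.

**Theorem 3.9.** *Let Assumption 3.2 hold, let $M>0$, and let $N_k=O(\log k)$ be positive integers. Let $e^k$ be the mean of $N_k$ fresh independent samples, each uniform on $\{-M,0,M\}$. There are $\rho>0$ and starting points such that, for $A=C=0$ and $B=B_\rho$, we have $\inf_kx^k\ge M$ with probability at least $1/2$.*

**Remark 3.10.** (a) Let $\eta>0$ and let $\{\varepsilon_k\}$ be nonincreasing. By Theorem 3.7 and the case $N_k=1$ of Theorem 3.9, Algorithm 1 converges weakly to a solution a.s., for all problems, starting points and unbiased errors with $\|e^k\|\le\varepsilon_k$, **if and only if $\varepsilon_k\to0$**.

(b) A constant step cannot achieve this. Take $H=\mathbb R$, $A=B=C=0$ and $e^k=\pm\varepsilon_k\to0$ with independent fair signs. By (10) below, convergence of $x^k$ forces convergence of $\sum e^k$. This has probability zero when $\sum\varepsilon_k^2=\infty$.

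## 4 Application to mini-batch training

Suppose that $Bx=\mathbb E\,G(x,\omega)$ and that the samples are bounded in the sense that
$$\|G(x,\omega)-Bx\|\le M(1+\|x\|).$$
This holds for every finite average of Lipschitz operators. Let $b^k$ be the mean of $G(x^k,\cdot)$ over $N_k$ fresh independent samples.

**Corollary 4.1.** *Let Assumptions 3.1 and 3.2 hold with $\eta>0$. If $N_k/\log k\to\infty$, then $\{x^k\}$ converges weakly to a point of $Z$ a.s. If $N_k=O(\log k)$, this fails for some average of three monotone functions on $\mathbb R$ and some starting points.*

*Proof.* Assumption 3.3 holds with $\chi\le M$. Hoeffding's inequality in Hilbert space [17, Theorem 3.5] gives
$$\mathbb P\big(\|e^k\|\ge tM(1+\|x^k\|)\big)\le2\exp(-N_kt^2/2).$$
If $N_k/\log k\to\infty$, the right side is summable for every $t>0$. The iterates are a.s. bounded by Lemma 3.5, so $e^k\to0$ a.s. by the Borel–Cantelli lemma. Theorem 3.7 now applies. The second claim is Theorem 3.9. ∎

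As an example, the extreme learning machine model of [11] has the form
$$\min_x\ \mathbb E(\langle h,x\rangle-y)^2+\lambda\|x\|_1,\qquad\lambda>0,$$
with bounded hidden-layer features $h$ and bounded targets $y$. Take $A=\lambda\partial\|\cdot\|_1$, $C=0$ and $G=2(\langle h,x\rangle-y)h$. Batches of size $\lceil\log^2(k+2)\rceil$ then give almost sure convergence of the output weights to a minimizer.

## 5 Conclusion

A step size rule designed to estimate a Lipschitz constant also damps unbiased noise. With the safeguard, and under Assumptions 3.1–3.3, vanishing errors suffice for almost sure weak convergence. Without it, the same holds for symmetric errors only when $\alpha=\beta=0$.

The counterexamples in Theorem 3.8 are tuned worst cases, and the positive results give no convergence rate. Rates remain open, as does the behavior of the unsafeguarded inertial method under nondegenerate Gaussian noise.

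## Appendix

We use the notation
$$d^k=x^k-x^{k-1},\qquad D_k=\|d^k\|,\qquad w^k=\gamma_{k-1}(b^k-b^{k-1}),\qquad W_k=\|w^k\|/\mu,$$
$$\sigma=1-\alpha-\beta,\qquad c=\tfrac12\gamma_1L_2(1+\theta),\qquad m^k=(\alpha+\beta)d^k+\beta d^{k-1}-w^k .$$

By Step 2, there is $a^{k+1}\in Ax^{k+1}$ such that
$$z^k-x^{k+1}=\gamma_kq^{k+1},\qquad q^{k+1}:=a^{k+1}+b^k+Cv^k. \tag{9}$$
Adding $w^{k+1}$ to both sides gives
$$(\sigma x^k+m^k)-(\sigma x^{k+1}+m^{k+1})=\gamma_k(a^{k+1}+b^{k+1}+Cv^k). \tag{10}$$
Both $\gamma_k$ and $x^{k+1}$ are $\mathcal F_k$-measurable. Thus $e^{k+1}$ enters (10) without bias, although $\gamma_{k+1}$ depends on it.

We have $\|x^{k+1}-v^k\|^2\le(1+\theta)(D_{k+1}^2+D_k^2)$. Hence (6) and the monotonicity of $A$ and $B$ give, for every $(p,t)\in\operatorname{gra}T$,
$$2\gamma_k\langle a^{k+1}+b^{k+1}+Cv^k-t,\ x^{k+1}-p\rangle\ge2\gamma_k\langle e^{k+1},x^{k+1}-p\rangle-c(D_{k+1}^2+D_k^2). \tag{11}$$

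Call the index $k+1$ a *cut* if $\gamma_{k+1}<\gamma_k$. By (7), this happens exactly when
$$\mu\ell_{k+1}<\gamma_k\|b^{k+1}-b^k\|. \tag{12}$$

### Proof of Lemma 3.5

The energy below is modeled on those of [11, 12, 13]. Put
$$\pi=|\alpha+\beta|+|\beta|+\mu,\qquad\kappa=\tfrac14(1-2\mu-3\alpha-3|\beta|-2c).$$
Assumption 3.2 gives
$$\kappa>\tfrac34\eta^2,\qquad\sigma-2\pi-2c\ge4\kappa,\qquad\mu+\kappa\le\tfrac12,\qquad\alpha+|\beta|+\mu\le\tfrac12. \tag{13}$$
With $P_k=|\alpha+\beta|D_k^2+|\beta|D_{k-1}^2+\mu W_k^2$, Young's inequality yields
$$2|\langle m^k,h\rangle|\le\pi\|h\|^2+P_k\qquad(h\in H). \tag{14}$$

Fix $x^*\in Z$, and let $y^k=x^k-x^*$ and $E_k=\sigma\|y^k\|^2+2\langle m^k,y^k\rangle$. Twice the inner product of the left side of (10) with $y^{k+1}$ equals
$$E_k-E_{k+1}-\sigma D_{k+1}^2+2\langle m^k,d^{k+1}\rangle .$$
By (11) with $(p,t)=(x^*,0)$, and by (14),
$$E_{k+1}\le E_k+P_k+cD_k^2-(\sigma-\pi-c)D_{k+1}^2-2\gamma_k\langle e^{k+1},y^{k+1}\rangle. \tag{15}$$

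Define the $\mathcal F_k$-measurable variables
$$V_k=E_k+P_k+(|\beta|+c+\kappa)D_k^2+\kappa(D_k^2+D_{k-1}^2+W_k^2),$$
$$S_k=D_{k+1}^2+D_k^2+D_{k-1}^2+W_k^2 .$$
From (13) and (14),
$$V_k\ge\kappa\big(\|y^k\|^2+D_k^2+D_{k-1}^2+W_k^2\big). \tag{16}$$
From (13) and (15),
$$V_{k+1}\le V_k-\kappa S_k+(\mu+\kappa)(W_{k+1}^2-D_{k+1}^2)-2\gamma_k\langle e^{k+1},y^{k+1}\rangle. \tag{17}$$

Next, $\|x^{k+1}-z^k\|\le D_{k+1}+\alpha D_k+|\beta|D_{k-1}+\mu W_k$. By (13) and the Cauchy–Schwarz inequality, $\|x^{k+1}-z^k\|^2\le\frac32S_k$. In each case of (7) we therefore have
$$W_{k+1}^2\le\ell_{k+1}^2+R_{k+1}\le D_{k+1}^2+\tfrac32\eta^2S_k+R_{k+1}, \tag{18}$$
where
$$R_{k+1}=\frac{4}{3\mu^2}(\gamma_k^2-\gamma_{k+1}^2)\|b^{k+1}-b^k\|^2 .$$

We now estimate $R_{k+1}$, writing $K$ for deterministic constants. Since $x^*=J_{\gamma_kA}(x^*-\gamma_k(B+C)x^*)$,
$$\|y^{k+1}\|\le\|z^k-x^*\|+\gamma_1\big(L_1\|y^k\|+\|e^k\|+L_2\|v^k-x^*\|\big).$$
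By induction, all iterates are square integrable. With $\chi_k=\|e^k\|/(1+\|x^k\|)$, the same bound and (16) give
$$1+\|x^k\|^2+\|x^{k+1}\|^2\le K(1+\chi_k^2)(1+V_k).$$
Also
$$\|b^{k+1}-b^k\|^2\le K(1+\chi^2)(1+\|x^k\|^2+\|x^{k+1}\|^2).$$
Hence $\mathbb E_kR_{k+1}\le\tau_k(1+V_k)$, where
$$\tau_k=K(1+\chi_k^2)\,\mathbb E_k\big[(1+\chi^2)(\gamma_k^2-\gamma_{k+1}^2)\big].$$
The sum over $k$ of these conditional expectations has mean at most $\gamma_1^2\,\mathbb E(1+\chi^2)$. Since $\chi_k\le\chi$, it follows that $\sum\tau_k<\infty$ a.s.

Combining (13), (17) and (18), we obtain
$$\mathbb E_kV_{k+1}\le(1+\tau_k)V_k+\tau_k-\big(\kappa-\tfrac34\eta^2\big)S_k .$$
By Lemma 2.1, a.s. $V_k$ converges and $\sum S_k<\infty$. Then (18) gives $\sum\mathbb E_kW_{k+1}^2<\infty$, and
$$\mu^2\,\mathbb E_kW_{k+1}^2=\gamma_k^2\big(\|Bx^{k+1}-b^k\|^2+\mathbb E_k\|e^{k+1}\|^2\big).$$
This proves the summability claim.

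By (16), $\{y^k\}$ is bounded. So $V_k=\sigma\|y^k\|^2+o(1)$, and $\|y^k\|$ converges a.s. As in [5], applying this to a countable dense subset of $Z$ gives one null set that serves for all $x^*\in Z$. ∎

### Proof of Lemma 3.6

We compare the iterates with exact proximal orbits. Comparisons of this type are used in [1] and, for stochastic splitting with prescribed steps, in [3].

Fix $n$, and define $p^n=x^n$ and $p^{k+1}=J_{(\gamma_k/\sigma)T}\,p^k$ for $k\ge n$. Then $p^{k+1}$ is $\mathcal F_k$-measurable. Put
$$h^k=x^k-p^k,\qquad\zeta^k=\sigma h^k+m^k,\qquad\Delta_n=\sup_{k\ge n}\|h^k\| .$$
We have the identity
$$2\sigma\langle\zeta^k-\zeta^{k+1},h^{k+1}\rangle=\|\zeta^k\|^2-\|\zeta^{k+1}\|^2-\|\zeta^k-\sigma h^{k+1}\|^2+\|m^{k+1}\|^2 .$$
Apply (10) and (11) with $p=p^{k+1}$ and $t=\sigma(p^k-p^{k+1})/\gamma_k$. This gives
$$\|\zeta^{k+1}\|^2\le\|\zeta^k\|^2+\|m^{k+1}\|^2+\sigma c(D_{k+1}^2+D_k^2)-2\sigma X_{k+1},$$
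where $X_{k+1}=\gamma_k\langle e^{k+1},h^{k+1}\rangle$ is a martingale difference. Since $\zeta^n=m^n$,
$$\sup_{k\ge n}\|\zeta^k\|^2\le\sum_{k\ge n}\big(\|m^k\|^2+2\sigma cD_k^2\big)+2\sigma\sup_{j\ge n}\Big|\sum_{k=n}^jX_{k+1}\Big|. \tag{19}$$

The first sum tends to zero a.s. by Lemma 3.5. For the second term, fix $x^*\in Z$ and let $R=\sup_k\|x^k-x^*\|$. Then $\|p^k-x^*\|\le R$, so
$$\sum_{k\ge n}\mathbb E_kX_{k+1}^2\le4R^2\sum_{k\ge n}\gamma_k^2\,\mathbb E_k\|e^{k+1}\|^2\to0\quad\text{a.s.}$$
By Lemma 2.2 and (19), $\Delta_n\to0$ in probability, and hence a.s. along a subsequence. Nonexpansiveness of the resolvents gives $\Delta_{n'}\le2\Delta_n$ for $n'\ge n$. Therefore $\Delta_n\to0$ a.s.

Finally, let $\tilde p^k$ be the orbit of the same resolvents started at $\tilde p^n=p$. Then
$$\|x^k-\tilde p^k\|\le\Delta_n+\|x^n-p\|,$$
and $\|T_\lambda\tilde p^k\|\le|T\tilde p^k|\le|Tp|$ by (5). The claim follows because $T_\lambda$ is $1/\lambda$-Lipschitz. ∎

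### Proof of Theorem 3.7

Fix an outcome for which the conclusions of Lemmas 3.5 and 3.6 hold, and let $\varepsilon=\limsup\|e^k\|$. The vector $s^{k+1}=a^{k+1}+Bx^{k+1}+Cx^{k+1}$ belongs to $Tx^{k+1}$. Since $D_k\to0$,
$$\|s^{k+1}-q^{k+1}\|\le\|e^k\|+o(1),\qquad\|b^{k+1}-b^k\|\le2\varepsilon+o(1). \tag{20}$$

If there are finitely many cuts, then $\gamma_k$ is eventually constant, and $q^{k+1}\to0$ by (9) and Lemma 3.5. Otherwise, (9) and (12) give $\mu\eta\|q^{k+1}\|<\|b^{k+1}-b^k\|$ for infinitely many $k$. In both cases, (20) yields
$$\liminf_n|Tx^n|\le\Big(1+\frac2{\mu\eta}\Big)\varepsilon .$$
Lemma 3.6 with $p=x^n$ now gives (8).

If $\varepsilon=0$, then $T_1x^k\to0$, so all weak cluster points lie in $Z$. Lemmas 3.5 and 2.3 give weak convergence. ∎

### Proof of Theorem 3.8

**Part (i).** Put $g^k=T_1x^k$, which is $\mathcal F_{k-1}$-measurable. As above, it suffices to prove $g^k\to0$. Fix an outcome for which the conclusions of Lemmas 3.5 and 3.6 hold, $e^k\to0$, and $g^k\not\to0$. We show that
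$$\langle e^k,g^k\rangle>0\quad\text{for all large }k. \tag{21}$$
This proves (i). Indeed, by two-sidedness, the inequality in (21) holds at $j$ given consecutive indices with probability at most $(1-p_0)^j$, so (21) has probability zero.

Lemma 3.6 with $\lambda=1$ and $p=J_Tx^n$ gives $\sup_{k\ge n}\|g^k\|\le2\|g^n\|+\Delta_n$. Hence $\|g^k\|^2\ge4\rho$ for some $\rho>0$ and all large $k$. By (5) and monotonicity, $\langle s^k,g^k\rangle\ge\|g^k\|^2$. Since $\{g^k\}$ is bounded, (20) gives
$$\langle q^k,g^k\rangle\ge3\rho\quad\text{for large }k.$$
As $\gamma_kq^{k+1}\to0$, there are infinitely many cuts.

Let $r_k=\gamma_{k-1}/\gamma_k$. Because $\alpha=\beta=0$, equation (9) reads
$$r_k(b^{k-1}-b^k)=q^{k+1}+d^{k+1}/\gamma_k .$$
By (12) and (20), $d^{k+1}/\gamma_k\to0$ along the cuts. Thus there is $k_0$ such that, whenever $k\ge k_0$ and $k+1$ is a cut,
$$r_k\langle b^{k-1}-b^k,\ g^{k+1}\rangle\ge2\rho. \tag{22}$$
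Since $b^{k-1}-b^k\to0$, we may enlarge $k_0$ so that (22) forces $r_k>2$. Then $k$ is also a cut, and it comes from the middle line of (7). Backward induction from arbitrarily late cuts shows that (22) and $r_k>2$ hold for every $k\ge k_0$, and that
$$D_k=\gamma_k\|b^k-b^{k-1}\|/\mu=o(\gamma_k).$$

The steps decrease geometrically and $\gamma_k\le\gamma_1/r_k$, so $\sum_{j\ge k}D_j=o(1/r_k)$. Hence $g^k$ has a strong limit $\bar g$, and
$$\|g^{k-1}-\bar g\|+\|g^{k+1}-\bar g\|+\|Bx^k-Bx^{k-1}\|=o(1/r_k). \tag{23}$$
By (22) and (23), $\langle e^{k-1}-e^k,\bar g\rangle\ge\rho/r_k$ for large $k$. So $\langle e^k,\bar g\rangle$ eventually decreases to its limit $0$, which implies $\langle e^{k-1},\bar g\rangle\ge\rho/r_k$. Using (23) once more gives $\langle e^{k-1},g^{k-1}\rangle>0$ for large $k$. This is (21).

**Part (ii), the case $\beta<0$.** Let $f,f_0,f_1$ be an orthonormal basis of $\mathbb R^3$. Let $A$ be the normal cone of $\mathbb R_+f$, and let $B\equiv f$ and $C=0$. Then $Z=\{0\}$. Take
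$$e^k=\pm\min\{\varepsilon_k,\mu/4\}\,f_{k\bmod2}$$
with independent fair signs. The numbers $\omega_k=\mu/\|e^k-e^{k-1}\|$ are deterministic and at least $2$.

The projection removes the errors. As long as the iterates stay in the open half-line, writing $d^k=-u_kf$, the algorithm becomes
$$u_{k+1}=\alpha u_k-|\beta|u_{k-1}+\gamma_k,\qquad\gamma_{k+1}=\min\{\omega_{k+1}|u_{k+1}|,\ \gamma_k\}, \tag{24}$$
provided $u_{k+1}\neq0$. By Lemma 2.4 on $[0,1/3]$, there are $t_k\in(0,1/3]$ with
$$t_k=\frac{|\beta|}{\omega_k+\alpha-t_{k+1}}\qquad(k\ge2).$$
Set $u_1=\gamma_1$ and $u_k=t_ku_{k-1}$ for $k\ge2$. Define $u_0$ by the first equation of (24) at $k=1$.

For $k\ge2$, the ratio $\omega_ku_k/(|\beta|u_{k-1})$ lies in $[6/7,6/5]$. So the numbers $\omega_ku_k$ decrease and are below $\gamma_1$. The equation for $t_k$ says that $u_{k+1}=(\alpha+\omega_k)u_k-|\beta|u_{k-1}$. Hence (24) holds with $\gamma_k=\omega_ku_k$ for $k\ge2$.

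Choose $x^1=(1+\gamma_1)f$, $x^0=x^1+u_1f$ and $x^{-1}=x^0+u_0f$. Since $\sum_{k\ge2}u_k\le\gamma_1$, we have $\langle x^k,f\rangle\ge1$ for all $k\ge1$.

**Part (ii), the case $\beta=0<\alpha$.** Let $f,f_0,f_1,\dots$ be an orthonormal basis of $\ell^2$. Choose a positive nonincreasing sequence $\{\nu_j\}_{j\ge1}$ with
$$\nu_j\le\min\{\varepsilon_{2j-1},\varepsilon_{2j}\},\qquad16\gamma_1\nu_1^2\le\mu .$$
Put $\nu_0=\delta_0=0$, $\Gamma_0=\gamma_1$ and $\lambda_0=\sqrt{\gamma_1/\alpha}$. For $j\ge1$ we choose $\lambda_j,\Gamma_j>0$ such that
$$\alpha\lambda_j-\Gamma_j\nu_j=\frac{\Gamma_j}{\lambda_j}=(\Gamma_j+\Gamma_{j-1})\nu_j-\lambda_j,\qquad\Gamma_j\le\frac\mu4\Gamma_{j-1}. \tag{25}$$
The first equality also holds for $j=0$.

To see that this choice is possible, let $\Gamma(\lambda)=\alpha\lambda^2/(1+\lambda\nu_j)$, which solves the first equality. On $(0,2\Gamma_{j-1}\nu_j]$ we have $\Gamma(\lambda)\le\mu\Gamma_{j-1}/4$. The function
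$$(\Gamma(\lambda)+\Gamma_{j-1})\nu_j-\lambda-\Gamma(\lambda)/\lambda$$
is positive near $0$ and negative at $2\Gamma_{j-1}\nu_j$. Take a zero $\lambda_j$ and set $\Gamma_j=\Gamma(\lambda_j)$.

Let $\delta_j=\sqrt2\,\Gamma_j\nu_j/\mu$. By (25) and $\alpha<1/3$,
$$(2+\alpha)\delta_j\le\Gamma_{j-1}\nu_j. \tag{26}$$
Let $B\equiv f$ and $C=0$, and let $A$ be the normal cone of the closed convex set
$$\mathcal K=\big\{x:\ |\langle x,f_{2j}\rangle|\le\lambda_j\langle x,f\rangle\ \ (j\ge0),\quad|\langle x,f_{2j-1}\rangle|\le\delta_j\ \ (j\ge1)\big\}.$$
Then $Z=\{x\in\mathcal K:\langle x,f\rangle=0\}$, which contains $0$.

Start from $x^{-1}=x^0=f$ and $x^1=f+\lambda_0f_0$. Take $e^0=0$ and $e^k=\pm\nu_{\lceil k/2\rceil}f_k$ for $k\ge1$, with independent fair signs. Reflecting a coordinate $f_k$ with $k\ge1$ preserves the problem and the starting points. We may therefore assume that all signs are negative.

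We claim that, for $j\ge1$,
$$d^{2j}=\delta_jf_{2j-1},\qquad d^{2j+1}=\lambda_jf_{2j}-2\delta_jf_{2j-1},\qquad\gamma_{2j}=\gamma_{2j+1}=\Gamma_j. \tag{27}$$
The points so defined lie in $\mathcal K$. The steps agree with (7), because
$$\frac{\mu D_{2j}}{\|e^{2j}-e^{2j-1}\|}=\Gamma_j,\qquad\frac{\mu D_{2j+1}}{\|e^{2j+1}-e^{2j}\|}\ge2\Gamma_j .$$
It remains to check that
$$z^k-\gamma_kb^k-x^{k+1}=\alpha d^k-d^{k+1}-\gamma_kf-(\gamma_k+\gamma_{k-1})e^k+\gamma_{k-1}e^{k-1}$$
is normal to $\mathcal K$ at $x^{k+1}$. For $k=2j-1$, by (25), this vector equals
$$\frac{\Gamma_{j-1}}{\lambda_{j-1}}(f_{2j-2}-\lambda_{j-1}f)-2\alpha\delta_{j-1}f_{2j-3}+(2\Gamma_{j-1}\nu_j-\delta_j)f_{2j-1},$$
where the middle term is absent for $j=1$. For $k=2j$ it equals
$$\frac{\Gamma_j}{\lambda_j}(f_{2j}-\lambda_jf)-\big(\Gamma_{j-1}\nu_j-(2+\alpha)\delta_j\big)f_{2j-1}.$$
By (26), both vectors are nonnegative combinations of outward normals of constraints active at $x^{k+1}$. This proves (27). Consequently $\langle x^k,f\rangle=1$ for all $k$, and $\operatorname{dist}(x^k,Z)\ge1$.

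**Part (iii).** We may assume $\varepsilon_k\le1$. Take $H=\mathbb R$, $A=C=0$ and $B=B_\rho$ with $\rho=\varepsilon_0/8$. Choose a strictly decreasing positive sequence $\{\bar e_k\}_{k\ge1}$ with
$$\bar e_k\le\min\{\mu\rho/2,\ 2^{-k-2}\varepsilon_k\},$$
and put $\delta_k=\bar e_{k-1}-\bar e_k$ for $k\ge2$. Lemma 2.4 gives $t_k\in(0,\rho/2]$ with
$$t_k=\frac{\delta_k^2}{\mu(\rho+\bar e_k-t_{k+1})}\qquad(k\ge2).$$
Set $\bar e_0=\rho+2\bar e_1-t_2\in(0,2\rho)$ and $x^{-1}=x^0=x^1=1+\gamma_1$.

Suppose first that $e^k=\bar e_k$ for all $k$. Then $d^2=-\gamma_1t_2$. If $d^k=-\gamma_{k-1}t_k$ and the iterates so far are at least $1$, then (7) gives
$$\frac{\gamma_k}{\gamma_{k-1}}=\frac{\mu t_k}{\delta_k}=\frac{\delta_k}{\rho+\bar e_k-t_{k+1}}\le\frac12 .$$
Therefore
$$d^{k+1}=-\gamma_k(\rho+\bar e_k)+\gamma_{k-1}\delta_k=-\gamma_kt_{k+1}.$$
The total displacement is at most $\gamma_1\rho\le\gamma_1$. So the induction continues, and $x^k\ge1$ for all $k$.

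Now let the $e^k$ be independent, equal to $\bar e_k$ with probability $\varepsilon_k/(\varepsilon_k+\bar e_k)$ and to $-\varepsilon_k$ otherwise. They have mean zero and satisfy $|e^k|\le\varepsilon_k$. The trajectory above occurs with probability at least $1-\sum_{k\ge0}\bar e_k/\varepsilon_k\ge1/2$. ∎

### Proof of Theorem 3.9

By scaling we may take $M=1$. Choose $t\in(0,1]$ with $3^{-tN_k}\ge(k+2)^{-1/4}$ for all $k$, and let $\rho=t/200$. We first run the algorithm with $B\equiv\rho$ and $x^{-1}=x^0=x^1$. Then $b^k=\rho+e^k$, and the displacements do not depend on $x^1$.

Put $\vartheta=25/27$ and define
$$G_0=\gamma_0,\qquad G_k=\max\{\gamma_k,\ 0.9\,G_{k-1}\},\qquad U_k=\sum_{j=0}^k\vartheta^{k-j}|b^j|\le27 .$$
The sequence $G_k$ is nonincreasing. Since $\alpha,|\beta|<1/3$, the quantity $Y_k=D_k+\frac12D_{k-1}$ satisfies $Y_1=0$ and
$$Y_{k+1}\le\tfrac56Y_k+G_{k-1}\big(2|b^k|+|b^{k-1}|\big).$$
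Dividing by $G_k\ge0.9\,G_{k-1}$ and iterating gives $Y_{k+1}\le4G_kU_k$. Also $|x^{k+1}-z^k|=\gamma_k|b^k|$ and $\eta<1$. Hence
$$D_{k+1}\le\ell_{k+1}\le4G_kU_k. \tag{28}$$
If $|b^{k+1}|>4U_k$, then $|b^{k+1}-b^k|>3U_k$. In that case (7), (28) and $\mu<1/2$ give $\gamma_{k+1}\le\frac23G_k$, and so $G_{k+1}=0.9\,G_k$.

Fix $n_0$ with $\vartheta^{n_0}\le\rho$. For $i\ge1$ and $k+1=i(n_0+1)$, define the event
$$\mathcal E_i=\big\{|e^j|\le\rho\text{ for }k-n_0<j\le k,\ \text{ and }e^{k+1}\ge t\big\}.$$
These events are independent. On $\mathcal E_i$ we have $U_k\le3\rho/(1-\vartheta)<t/4$, so $G_{k+1}=0.9\,G_k$.

Considering the event that all samples vanish, and using Chebyshev's inequality, we get
$$\mathbb P(|e^j|\le\rho)\ge\max\{3^{-N_j},\ 1-1/(N_j\rho^2)\},$$
which is bounded away from zero. Moreover, $e^j\ge t$ whenever the first $\lceil tN_j\rceil$ samples equal $1$ and the remaining ones have a nonnegative sum. Hence
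$$\mathbb P(e^j\ge t)\ge\tfrac16\,3^{-tN_j}\ge\tfrac16(j+2)^{-1/4}.$$
Thus $\mathbb P(\mathcal E_i)\ge c_0i^{-1/4}$ for some $c_0>0$, and
$$\mathbb E\,G_{i(n_0+1)}\le\gamma_1\prod_{l=1}^i\big(1-0.1\,c_0\,l^{-1/4}\big).$$
The right side is summable in $i$. By (28), $\Lambda:=\mathbb E\sum_kD_k$ is finite.

Take $x^1=1+2\Lambda$. By Markov's inequality, the whole trajectory stays in $[1,\infty)$ with probability at least $1/2$. On that interval $B_\rho\equiv\rho$, so on this event it is also the trajectory for $B=B_\rho$. ∎
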